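\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\tail}{\operatorname{tail}}

\title{Learning Linear Recurrences and Fourier-sparse Signals\\ from a Near-linear Number of Samples\\ using Christoffel Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic task in active regression is to reconstruct a signal from a few noisy evaluations, knowing only that it obeys some linear recurrence or differential equation of order $k$. Sums of $k$ sinusoids with unknown frequencies are the main example. The task is hard because the frequencies lie on no grid and may be too close to be identified. At least $\Omega(k)$ evaluations are necessary, while the algorithm of Song, Sun, Weinstein and Zhang for sums of sinusoids uses $\Ot(k^4)$.
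In this paper, we close this gap up to logarithmic factors. We show that $\Ot(k)$ nonadaptive evaluations and $\Ot(k)$ time suffice, for arbitrary noise and without any separation of the frequencies. For every fixed $\varepsilon>0$, the error is at most $1+\varepsilon$ times the noise, plus a precision term whose cost is polylogarithmic. Damped, growing and repeated modes are allowed.
The proof confines the local spectrum of the signal to a level set of a Christoffel function. It follows that all these signals are nearly sparse in one fixed frame.
We also show that a single set of $\Ot(k)$ weighted points preserves the norm of all of them.
\end{abstract}

\section{Introduction}

Signals that obey an unknown linear recurrence appear in system identification, time series analysis and spectral estimation. They are the free responses of linear dynamical systems, and they include polynomials, sinusoids and damped oscillations. If the recurrence is known and has order $k$, learning the signal is a linear regression problem in dimension $k$. In that case $O(k/\varepsilon)$ well-chosen queries give a $(1+\varepsilon)$-approximate least squares fit under arbitrary noise, as shown by \citet{chenprice}. If the recurrence is unknown, the number of parameters only doubles, but the class becomes a union of infinitely many subspaces. In this paper, we show that this costs only logarithmic factors in the number of queries.

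The most studied case is \emph{Fourier interpolation}. Here $x(\tau)=\sum_{i=1}^k a_i e^{2\pi \mathrm{i} f_i\tau}$ has arbitrary frequencies $f_i\in[-F,F]$. The learner may evaluate $y=x+g$ at points of an interval, which we rescale to $[0,1]$, and $g$ is an arbitrary fixed noise function. The goal is a function $\hat x$ with
\begin{equation}\label{eq:goal}
\|\hat x-x\|_{L^2[0,1]}\le C\,\|g\|_{L^2[0,1]}+\delta\,\|x\|_{L^2[0,1]}.
\end{equation}
The question is how the number of queries must grow with $k$. We write $\Ot$ to hide factors that are polylogarithmic in the parameters of the problem.

\paragraph{Related Work}
When the frequencies lie on the grid of the discrete Fourier transform, sparse Fourier transforms use $\Ot(k)$ queries and time; see \citet{gms} and \citet{hikp}. Off the grid, $\Ot(k)$ queries are known to suffice when the frequencies are separated \citep{tang,pricesong}. Without separation, the frequencies cannot be recovered stably \citep{moitra}.

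\citet{ckps} showed that the signal itself can nevertheless be learned in the sense of \eqref{eq:goal}, with a number of queries that is a large polynomial in $k$. \citet{chenprice} reduced this number to $\Ot(k^4)$ using importance sampling and an exponential-time search. \citet{sswz} obtained $\Ot(k^4)$ queries in time $\Ot(k^{4\omega})$, where $\omega$ is the exponent of matrix multiplication. Their output is a sum of $\Ot(k^4)$ sinusoids. These works leave open whether $\Ot(k)$ queries suffice. We know of no earlier bound below $k^2$, even with unlimited computation. That order is a natural limit for arguments based on a net of the class: they pay one factor $k$ for the size of a signal at a point and another for the entropy of the net.

A second line of work estimates solutions of unknown recurrences when all $n$ entries are observed in Gaussian noise \citep{jn,hjno}. It is based on filters that reproduce the signal, and on their convolution squares. \citet{ostrovskii} observed that the Christoffel function of a shift-invariant subspace defines such a filter, and deduced nearly minimax rates. We use his filter, which we recall in Lemma~\ref{lem:filter}. The same function underlies the MUSIC method of \citet{schmidt}, and level sets of Christoffel functions were used by \citet{lp} to locate the support of a measure. Our new step is to show, by taking a high power of the filter, that one level set carries all but an exponentially small part of the local spectrum. This reduces the off-grid problem to the on-grid one. Standard tools are credited where we use them.

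\paragraph{Contributions}
Our results are the following.
\begin{itemize}
\itemsep=0ex
\item We construct a fixed tight frame of $\C^n$ in which every solution of every recurrence of order $k$ is $\Ot(k)$-sparse up to a negligible error (Theorem~\ref{thm:sparse}).
\item We give an agnostic learner for these sequences that reaches $1+\varepsilon$ times the optimal residual, plus a precision term, with $\Ot(k/\varepsilon)$ queries and time (Theorem~\ref{thm:discrete}). The characteristic roots are arbitrary.
\item We show that $\Ot(k)$ independent samples from one fixed distribution preserve the norm of all these sequences simultaneously (Theorem~\ref{thm:universal}). This gives a proper, though inefficient, learner without a precision term.
\item We solve Fourier interpolation with $\Ot(k)$ queries and time, for every constant $C>1$ in \eqref{eq:goal}, and also for complex frequencies (Theorem~\ref{thm:continuous}). The exponent of $k$ and the limiting constant $1$ are optimal.
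\end{itemize}

\paragraph{Structure of the paper}
Section~\ref{sec:structure} defines the frame and the Christoffel function of a recurrence, and proves the sparsity theorem. Section~\ref{sec:learning} turns this theorem into a learning algorithm for sequences. Its guarantees are proved in Section~\ref{ssec:guarantees}, and Section~\ref{ssec:universal} removes the precision term. Section~\ref{sec:continuous} treats continuous time.

\section{Sparse Approximation with Christoffel Functions}\label{sec:structure}

Let $[n]=\{1,\dots,n\}$ and $k\ge1$. A sequence $x\in\C^n$ has \emph{order at most $k$} if there is a nonzero vector $(c_0,\dots,c_k)\in\C^{k+1}$ with
\begin{equation}\label{eq:rec}
\sum_{r=0}^k c_r\,x(t+r)=0\qquad\text{for }1\le t\le n-k.
\end{equation}
Such a sequence need not be close to sparse in the Fourier basis, even when $k=1$.

\begin{example}[An off-grid tone]\label{ex:tone}
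Let $x(t)=e^{2\pi\mathrm{i}\theta_0t}$, where $n\theta_0$ is half an odd integer. The discrete Fourier coefficients of $x$ decay only like the inverse of their distance from $n\theta_0$. Relative accuracy $\eta$ therefore requires of the order of $\min(n,\eta^{-2})$ coefficients.
\end{example}

For a single tone, a smooth window repairs this. For a sum of tones we cannot argue term by term, since the terms may be arbitrarily larger than their sum. In this section we give an argument that never refers to individual terms.

\subsection{Preliminaries}\label{ssec:prelim}

We write $\ee(\theta)=e^{2\pi\mathrm{i}\theta}$ and $\|\cdot\|$ for the Euclidean norm. The letters $C,c$ denote positive absolute constants. For a vector $Y$ and an index set $S$, the vector $Y_S$ agrees with $Y$ on $S$ and is zero elsewhere. We set $\tail_K(Y)=\min_{|S|\le K}\|Y_{S^c}\|$. The Fourier transform of $f:\Z_N\to\C$ is the vector with entries $N^{-1/2}\sum_t f(t)\ee(-t\xi/N)$, $\xi\in\Z_N$. Running times count arithmetic operations, evaluations of elementary functions and uniform random draws at unit cost.

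Our frame is a windowed Fourier frame in the manner of \citet{dgm}, with windows that shrink towards the two ends of $[n]$. Let $\vartheta(v)=0$ for $v\le0$, $\vartheta(v)=1$ for $v\ge1$, and $\vartheta(v)=e^{-1/v}/(e^{-1/v}+e^{-1/(1-v)})$ in between. Put
\[
\rho(v)=\sin\bigl(\tfrac\pi2\vartheta(v-1)\bigr),\qquad \bar\rho(v)=\cos\bigl(\tfrac\pi2\vartheta(v-1)\bigr).
\]
Let $h_j=2^{-|j|}(n+1)/4$, and let $j_*$ be the first $j\ge0$ with $h_j\le1/2$. For real $t$ and $1\le j\le j_*$, define
\[
w_0(t)=\rho\Bigl(\frac{t}{h_0}\Bigr)\rho\Bigl(\frac{n+1-t}{h_0}\Bigr),\qquad
w_j(t)=\rho\Bigl(\frac t{h_j}\Bigr)\bar\rho\Bigl(\frac t{2h_j}\Bigr),\qquad
w_{-j}(t)=w_j(n+1-t).
\]
There are $J=2j_*+1=O(\log(n+1))$ windows. Let $N_j$ be the power of two with $5h_j\le N_j<10h_j$. Since $h_j>1/4$, we have $N_j\ge2$. We need three properties.

\begin{itemize}
\item[(W1)] \emph{We have $\sum_jw_j(t)^2=1$ for $t\in[n]$.} By symmetry, assume $t\le2h_0$. Then $w_j(t)=0$ for $j<0$, $w_0(t)^2=\rho(t/h_0)^2$, and $w_j(t)^2=\rho(t/h_j)^2-\rho(t/h_{j-1})^2$ for $j>0$. The sum telescopes to $\rho(t/h_{j_*})^2=1$.
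\item[(W2)] \emph{The window $w_j$ vanishes outside an open interval $I_j$ of length at most $3h_j$, whose $h_j$-neighbourhood $I_j^+$ lies in $(0,n+1)$.} We take $I_0=(h_0,3h_0)$, $I_j=(h_j,4h_j)$ for $j>0$, and the mirror images for $j<0$. The integers in $I_j^+$ are distinct modulo $N_j$.
\item[(W3)] \emph{The $N_j$-periodization $W_j$ of $w_j$ has a Fourier series $\sum_{\nu\in\Z}\omega_\nu\ee(\nu t/N_j)$ with $|\omega_\nu|\le Ce^{-c\sqrt{|\nu|}}$.} Up to translation, reflection and dilation by $h_j$, each window is one of two fixed compactly supported functions. These belong to the Gevrey class of order two, that is, their $r$-th derivatives are bounded by $C^{r+1}(r!)^2$. Indeed, this class contains $\vartheta$ and is closed under products and under composition with entire functions \citep[Ch.~1]{rodino}. Since $5\le N_j/h_j<10$, integrating by parts about $c\sqrt{|\nu|}$ times gives the bound.
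\end{itemize}

For $y\in\C^n$ and $\xi\in\Z_{N_j}$, let
\[
(V_jy)(\xi)=N_j^{-1/2}\sum_{t=1}^nw_j(t)\,y(t)\,\ee(-t\xi/N_j),\qquad Vy=(V_jy)_{|j|\le j_*}.
\]
By (W2), $w_jy$ can be viewed as a function on $\Z_{N_j}$, and $V_jy$ is its Fourier transform. By (W1), $V$ is an isometry. Hence $V^*V$ is the identity and $\|V^*\|\le1$.

\subsection{The Christoffel Function of a Recurrence}

Let $x$ have order at most $k$, and let $1\le m\le n$. Let $E_m\subseteq\C^m$ be the span of all segments of $m$ consecutive entries of $x$. Then $\dim E_m\le k$. This is clear for $m\le k$, and for $m>k$ the segments satisfy $m-k$ linearly independent equations given by \eqref{eq:rec}.

We index $\C^m$ by $0,\dots,m-1$. Let $\Pi$ be the orthogonal projector onto $E_m$, and let $\mathbf v(\theta)=(\ee(b\theta))_{0\le b<m}$. We define
\[
\kappa(\theta)=\tfrac1m\,\mathbf v(\theta)^*\,\Pi\,\mathbf v(\theta),\qquad\theta\in\mathbb R/\Z.
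\]
The function $1/(m\kappa)$ is the \emph{Christoffel function}, for the uniform measure on the circle, of the space of trigonometric polynomials $\sum_bu_b\ee(-b\theta)$ with $u\in E_m$. We also define the convolution operator
\[
(Au)(t)=\frac1m\sum_{a,b=0}^{m-1}\Pi_{ab}\,u(t-a+b).
\]
The following observation is due to \citet{ostrovskii}. We include its short proof.

\begin{lemma}\label{lem:filter}
The operator $A$ multiplies the sequence $t\mapsto\ee(\theta t)$ by $\kappa(\theta)$. We have $0\le\kappa\le1$ and $\int_0^1\kappa\le k/m$. Moreover, $(Ax)(t)=x(t)$ for $m\le t\le n-m+1$.
\end{lemma}
\begin{proof}
The multiplier is $\frac1m\sum_{a,b}\Pi_{ab}\ee((b-a)\theta)=\kappa(\theta)$. It lies in $[0,1]$ because $\|\mathbf v(\theta)\|^2=m$, and its integral is $\operatorname{tr}(\Pi)/m$. For each $a$, the segment $(x(t-a+b))_{0\le b<m}$ belongs to $E_m$ and is fixed by $\Pi$. Its $a$-th coordinate gives $x(t)=\sum_b\Pi_{ab}\,x(t-a+b)$. Averaging over $a$ proves the last claim.
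\end{proof}

Since $\kappa$ has a small integral and varies slowly, its upper level set is small.

\begin{lemma}\label{lem:level}
The set $\{\theta:\kappa(\theta)>1/2\}$ is covered by at most $26k$ arcs of length $1/m$.
\end{lemma}
\begin{proof}
The trigonometric polynomial $\kappa-1/2$ has degree less than $m$ and modulus at most $1/2$. Bernstein's inequality gives $|\kappa'|\le\pi m$. Choose a maximal family of points of the level set with mutual distances at least $1/(2m)$. The arcs of radius $1/(2m)$ around these points cover the level set. The arcs of radius $1/(4\pi m)$ around them are disjoint, and $\kappa\ge1/4$ on each. Each point thus contributes at least $1/(8\pi m)$ to $\int\kappa\le k/m$, so there are at most $8\pi k$ points.
\end{proof}

\subsection{Spectrum Approximation with Level Sets}

The operator $A$ leaves $x$ unchanged and at least halves every frequency outside the level set. We can iterate it as long as we stay away from the ends of $[n]$. This gives our main structural result.

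\begin{theorem}\label{thm:sparse}
There is an absolute constant $C_0$ with the following property. Let $\eta\in(0,1/2]$ and $s=\lceil C_0\,k\log^2(1/\eta)\rceil$. For every $x\in\C^n$ of order at most $k$ and every $j$, there is a set $S_j\subseteq\Z_{N_j}$ with
\[
|S_j|\le s\qquad\text{and}\qquad\bigl\|(V_jx)_{S_j^c}\bigr\|\le\eta\,\|x\|.
\]
\end{theorem}
\begin{proof}
We fix $j$ and drop it from $h_j,N_j,I_j,I_j^+,W_j$. Let $L=\lceil\log_2(2/\eta)\rceil$ and $m=\lfloor h/L\rfloor+1$, so that
\[
L(m-1)\le h\qquad\text{and}\qquad N/m<10L.
\]
Let $\kappa$ and $A$ correspond to $x$ and this $m$. Let $u$ be the $N$-periodic sequence that equals $x$ on the integers of $I^+$ and is zero on all other residues. It is well defined by (W2). Norms of periodic sequences are taken over one period, so $\|u\|\le\|x\|$.

By Lemma~\ref{lem:filter} and induction on $i$, we have $(A^iu)(t)=x(t)$ whenever all integers within distance $i(m-1)$ of $t$ lie in $I^+$. Hence $A^Lu=x$ on the integers of $I$. It follows that $V_jx$ is the Fourier transform of the product $W\cdot A^Lu$.

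On $\Z_N$, the operator $A^L$ multiplies the $\xi$-th Fourier coefficient by $\kappa(\xi/N)^L\in[0,1]$. Let $\Omega=\{\xi\in\Z_N:\kappa(\xi/N)>1/2\}$, and let $\varphi$ be the part of $A^Lu$ with frequencies in $\Omega$. By Parseval's identity,
\[
\|\varphi\|\le\|x\|\qquad\text{and}\qquad\|A^Lu-\varphi\|\le2^{-L}\|x\|\le\tfrac\eta2\|x\|.
\]
By (W3), there is an integer $\Lambda=O(\log^2(1/\eta))$ such that $W_\Lambda(t)=\sum_{|\nu|\le\Lambda}\omega_\nu\ee(\nu t/N)$ is uniformly within $\eta/2$ of $W$. Since $0\le W\le1$,
\[
\|W\cdot A^Lu-W_\Lambda\cdot\varphi\|\le\|W\cdot(A^Lu-\varphi)\|+\|(W-W_\Lambda)\cdot\varphi\|\le\eta\|x\|.
\]
The Fourier transform of $W_\Lambda\cdot\varphi$ is supported on $S_j=\Omega+\{-\Lambda,\dots,\Lambda\}$, which proves the second claim. By Lemma~\ref{lem:level}, $\Omega$ is covered by $26k$ runs of at most $10L+1$ consecutive residues. Therefore $|S_j|\le26k(10L+1+2\Lambda)\le s$ for a suitable $C_0$.
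\end{proof}

\begin{example}
For the tone of Example~\ref{ex:tone}, $\kappa$ is the Fej\'er kernel centred at $\theta_0$ and normalized to have maximum $1$. The level set is a single arc, and the theorem replaces $\eta^{-2}$ coefficients by $O(\log^2(1/\eta))$ coefficients per window. When several tones approach each other, $\kappa$ remains between $0$ and $1$, however ill-conditioned their amplitudes become.
\end{example}

The function $\kappa$ depends on the unknown signal, but the frame does not. The algorithms below never compute $\kappa$.

\section{Learning Recurrences from Few Queries}\label{sec:learning}

The learner is given $k$ and can query entries of an arbitrary vector $y\in\C^n$. The vector is fixed before the learner makes its random choices. Queries are \emph{nonadaptive} if their locations do not depend on the values observed. We assume $k\le n$, since every vector has order at most $n$. By Theorem~\ref{thm:sparse}, it is enough to find the large entries of each $V_jy$.

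\subsection{Recovering Large Fourier Coefficients}

We need a sparse Fourier transform with an entrywise guarantee. The method is that of \citet{gms} and \citet{hikp}. We give a proof of the precise form that we use.

\begin{lemma}\label{lem:sfft}
Let $N\ge2$ be a power of two, let $K\ge1$ be an integer, and let $\eta,\gamma\in(0,1/2]$. Let $f:\Z_N\to\C$ have Fourier transform $Y$, and put
\[
\mu^2=\tail_K(Y)^2/K+\eta^2\|Y\|^2.
\]
There is an algorithm that returns the nonzero entries of a vector $z$ such that $\|z-Y\|_\infty\le\mu$ with probability at least $1-\gamma$. It makes $O(K\log^4(N/\eta\gamma))$ nonadaptive queries, each uniformly distributed on $\Z_N$, and runs in time $\Ot(K)$.
\end{lemma}
\begin{proof}
We may assume $f\ne0$, so that $\mu>0$. Let $q=\log_2N$, $\zeta=1/(200(q+1))$, $b=\lceil8K/\zeta\rceil$ and $\ell=\lceil\log_4(1/\zeta\eta^2)\rceil$. Let $P$ be the least power of two with $P\ge4\ell b$. Define
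\[
G(\theta)=\Bigl(\frac1b\sum_{t=0}^{b-1}\ee(t\theta)\Bigr)^{\ell}=\sum_{t=0}^{\ell(b-1)}G_t\,\ee(t\theta).
\]
In this proof, $|\theta|_\circ$ is the distance from $\theta$ to $\Z$. We have $|G|\le1$, and $|G(\theta)|\le2^{-\ell}$ when $|\theta|_\circ\ge1/b$. Since $|G(\theta)-1|\le\pi\ell b|\theta|_\circ$, we also have $|G(\theta)|\ge1/2$ when $|\theta|_\circ\le1/(2P)$.

\emph{One round.} Draw a uniform odd $\sigma\in\Z_N$ and an independent uniform $a_0\in\Z_N$. For the $q+1$ shifts $a=a_0$ and $a=a_0+2^r$, $0\le r<q$, compute
\[
U_a(\theta)=\sqrt N\sum_tG_t\,f(a+\sigma t)\,\ee(-t\theta)=\sum_{\xi'}Y(\xi')\,\ee(a\xi'/N)\,G(\sigma\xi'/N-\theta)
\]
at all multiples $\theta$ of $1/P$. Each shift needs at most $\ell b$ queries and one fast Fourier transform of length $P$.

Fix $\xi\in\Z_N$ and let $\theta_\xi$ be a multiple of $1/P$ nearest to $\sigma\xi/N$. Let $D_a$ be the sum of the terms with $\xi'\ne\xi$ in $U_a(\theta_\xi)$. We call the round \emph{good for $\xi$} if $|D_a|\le\mu/4$ for all $q+1$ shifts.

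We say that $\xi'\ne\xi$ \emph{collides} if $|\sigma(\xi'-\xi)/N|_\circ\le2/b$. If $2^v$ is the largest power of two dividing $\xi'-\xi$, then $\sigma(\xi'-\xi)$ is uniform on the $N/2^{v+1}$ odd multiples of $2^v$. At most $4N/(b2^v)$ of them lie within $2N/b$ of zero. A collision thus has probability at most $8/b\le\zeta/K$. If $\xi'$ does not collide, then $|G(\sigma\xi'/N-\theta_\xi)|\le2^{-\ell}$.

Let $\mathcal E$ be the event that none of the indices of the $K$ largest entries of $Y$ collides. It depends only on $\sigma$ and has probability at least $1-\zeta$. Each shift $a$ is uniform and independent of $\sigma$, so orthogonality of the characters gives
\[
\E\bigl[|D_a|^2\,\mathbf 1_{\mathcal E}\bigr]\le\frac\zeta K\tail_K(Y)^2+4^{-\ell}\|Y\|^2\le\zeta\mu^2.
\]
By Markov's inequality, the round is good for $\xi$ with probability at least $1-\zeta-16(q+1)\zeta\ge0.9$.

\emph{Consequences of a good round.} The estimate
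\begin{equation}\label{eq:estimate}
U_{a_0}(\theta_\xi)\,\ee(-a_0\xi/N)\big/G(\sigma\xi/N-\theta_\xi)
\end{equation}
is within $\mu/2$ of $Y(\xi)$. Suppose in addition that $|Y(\xi)|\ge\mu$. Then the term $\xi'=\xi$ in $U_a(\theta_\xi)$ has modulus at least $\mu/2$, and adding $D_a$ changes its argument by at most $\pi/6$. The argument of $U_{a_0+2^r}(\theta_\xi)/U_{a_0}(\theta_\xi)$ is therefore within $\pi/3$ of $2\pi2^r\xi/N$. Taking $r=q-1,\dots,0$ reveals the binary digits of $\xi$, lowest first, because at each step the two possible arguments differ by $\pi$.

\emph{The algorithm.} Run $O(\log(N/\gamma))$ independent rounds. In each round, apply the digit decoding at each of the $P$ grid points, skipping those where an argument is undefined. Call the decoded indices candidates. For a candidate $\xi$, let $z(\xi)$ be the median of the estimates \eqref{eq:estimate} over all rounds, taken separately for the real and imaginary parts. Set $z(\xi)=0$ otherwise.

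By Hoeffding's inequality and a union bound, with probability at least $1-\gamma$, for every $\xi\in\Z_N$ more than half of the rounds are good. Then $|z(\xi)-Y(\xi)|\le\mu/\sqrt2$ for every candidate, and $|Y(\xi)|<\mu$ for every other index. A round makes at most $(q+1)\ell b$ queries and produces at most $P$ candidates, which gives the stated costs.
\end{proof}

We next pass from entrywise to Euclidean error. The first inequality below is standard in sparse recovery; see \citet{pw}.

\begin{lemma}\label{lem:trunc}
Let $\|z-Y\|_\infty\le\mu$, $|S|\le s$ and $R=\|Y_{S^c}\|$. For $d\ge2s$, let $T$ index $d$ entries of $z$ of largest modulus, or all entries if there are fewer than $d$. Then
\begin{align}
\|z_T-Y\|^2&\le R^2+10s\mu^2\qquad\text{if }d=2s,\label{eq:trunca}\\
\|z_T-Y_{S\cup T}\|&\le3\sqrt d\,\mu+R\sqrt{s/(d-s)}.\label{eq:truncb}
\end{align}
\end{lemma}
\begin{proof}
Both claims are clear if $T$ contains all indices. Otherwise, let $\alpha=\min_{\xi\in T\setminus S}|Y(\xi)|$. By the choice of $T$, the entries of $Y$ on $S\setminus T$ have modulus at most $\alpha+2\mu$.

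If $d=2s$, then $|T\setminus S|\ge2|S\setminus T|$. Using $(\alpha+2\mu)^2-2\alpha^2\le8\mu^2$, we get
\[
\|z_T-Y\|^2\le2s\mu^2+R^2+\|Y_{S\setminus T}\|^2-\|Y_{T\setminus S}\|^2\le R^2+10s\mu^2.
\]
For \eqref{eq:truncb}, the left-hand side is at most $\sqrt d\,\mu+\sqrt s(\alpha+2\mu)$, and $(d-s)\alpha^2\le R^2$.
\end{proof}

\subsection{Approximation Guarantees}\label{ssec:guarantees}

We now combine the frame with the two lemmas.

\begin{algo}[Learning an unknown recurrence]\label{alg:main}\ \\
\textbf{Input:} Query access to $y\in\C^n$, integers $K$ and $d$, and reals $\eta$ and $\gamma$.\\
\textbf{Output:} A vector $\hat x\in\C^n$, described by at most $Jd$ coefficients.
\begin{enumerate}
\itemsep=0ex
\item For each $j$, apply Lemma~\ref{lem:sfft} to the function $w_jy$ on $\Z_{N_j}$, with parameters $K,\eta,\gamma/J$. One query to this function costs at most one query to $y$.
\item Keep the $d$ largest entries of the result, and call this vector $z_j$.
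\item Return $z=(z_j)_j$, which represents $\hat x=V^*z$, that is,
\[
\hat x(t)=\sum_jw_j(t)\,N_j^{-1/2}\sum_\xi z_j(\xi)\,\ee(t\xi/N_j).
\]
\end{enumerate}
\end{algo}

The next theorem bounds both the residual and the distance to the underlying signal.

\begin{theorem}\label{thm:discrete}
Let $\varepsilon,\delta,\gamma\in(0,1/2]$ and $\mathcal L=\log(n/\varepsilon\delta\gamma)$. For each of the following statements, there are parameters depending only on $n,k,\varepsilon,\delta,\gamma$ such that, for every $y\in\C^n$, Algorithm~\ref{alg:main} satisfies the statement with probability at least $1-\gamma$.
\begin{itemize}
\item[(a)] With $O(k\mathcal L^7/\varepsilon)$ queries and time $\Ot(k/\varepsilon)$: for all $x$ of order at most $k$,
\[
\|\hat x-y\|\le(1+\varepsilon)\|y-x\|+\delta\|x\|.
\]
\item[(b)] With $O(k\mathcal L^7/\varepsilon^4)$ queries and time $\Ot(k/\varepsilon^4)$: for all $x$ of order at most $k$,
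\[
\|\hat x-x\|\le(1+\varepsilon)\|y-x\|+\delta\|x\|.
\]
\end{itemize}
The queries are nonadaptive, and any entry of $\hat x$ can be computed within the same time bound.
\end{theorem}
\begin{proof}
Let $\eta=(\varepsilon\delta/n)^{C}$, and let $s=O(k\mathcal L^2)$ be given by Theorem~\ref{thm:sparse}. We take
\[
\text{(a)}\quad d=2s,\quad K=\lceil10s/\varepsilon\rceil;\qquad\qquad
\text{(b)}\quad d=s+\lceil16s/\varepsilon^2\rceil,\quad K=\lceil144d/\varepsilon^2\rceil.
\]
For $C$ large enough, we have in both cases
\begin{equation}\label{eq:eta}
\eta\,(\sqrt d+\sqrt J)\le\varepsilon\delta/8.
\end{equation}
The number of queries is $O(JK\mathcal L^4)$, as claimed. With probability at least $1-\gamma$, all $J$ calls to Lemma~\ref{lem:sfft} succeed. We work on this event, which does not depend on $x$.

Let $x$ have order at most $k$, let $g=y-x$, and let $S_j$ be the sets of Theorem~\ref{thm:sparse}. Put $R_j=\|V_jg\|+\eta\|x\|$. Since $V$ is an isometry,
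\begin{equation}\label{eq:R}
R:=\Bigl(\sum_jR_j^2\Bigr)^{1/2}\le\|g\|+\eta\sqrt J\,\|x\|.
\end{equation}
We have $\|(V_jy)_{S_j^c}\|\le R_j$ and $K\ge s$. The entrywise error $\mu_j$ of the $j$-th call therefore satisfies
\[
\mu_j^2\le R_j^2/K+\eta^2\|V_jy\|^2.
\]

In case (a), summing \eqref{eq:trunca} over $j$ gives $\|z-Vy\|^2\le(1+\varepsilon)R^2+5d\eta^2\|y\|^2$. Hence
\[
\|\hat x-y\|=\|V^*(z-Vy)\|\le(1+\tfrac\varepsilon2)R+3\sqrt d\,\eta\|y\|.
\]

In case (b), let $T_j$ be the set of retained indices. Inequality \eqref{eq:truncb} gives
\[
\|z_j-(V_jy)_{S_j\cup T_j}\|\le\tfrac\varepsilon2R_j+3\sqrt d\,\eta\|V_jy\|.
\]
Moreover, the vector
\[
(V_jy)_{S_j\cup T_j}-V_jx=(V_jg)_{S_j\cup T_j}-(V_jx)_{(S_j\cup T_j)^c}
\]
has norm at most $R_j$. Adding the two bounds and applying Minkowski's inequality over $j$, we obtain
\[
\|\hat x-x\|=\|V^*(z-Vx)\|\le(1+\tfrac\varepsilon2)R+3\sqrt d\,\eta\|y\|.
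\]
In both cases, the claim follows from \eqref{eq:eta}, \eqref{eq:R} and $\|y\|\le\|x\|+\|g\|$.
\end{proof}

\subsection{Removing the Precision Term}\label{ssec:universal}

The output of Algorithm~\ref{alg:main} need not have order $k$, and its error contains the term $\delta\|x\|$. If we count only queries, both drawbacks can be removed. We use the restricted isometry theorem for bounded orthonormal systems, which goes back to \citet{rv}. The following form is a consequence of \citet[Thm.~12.32]{fr}.

\begin{theorem}[Restricted isometry]\label{thm:rip}
Let $\phi_1,\dots,\phi_N$ be orthonormal in $L^2(p)$ for a probability measure $p$, and bounded in modulus by $\Theta$. Let $\varepsilon,\gamma\in(0,1/2]$, and let $t_1,\dots,t_Q$ be i.i.d.\ from $p$ with $Q\ge C\Theta^2\varepsilon^{-2}s\log^4(\Theta N/\varepsilon\gamma)$. With probability at least $1-\gamma$, every linear combination $\phi$ of at most $s$ of these functions satisfies
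\[
\Bigl|\frac1Q\sum_{i=1}^Q|\phi(t_i)|^2-\|\phi\|^2_{L^2(p)}\Bigr|\le\varepsilon\|\phi\|_{L^2(p)}^2.
\]
\end{theorem}

As in \citet{chenprice} and \citet{avron}, we sample more often near the ends. On the integers $|t|\le3(n+1)$, let
\[
p(t)=\frac{1}{Z\,\bigl(1+\min(|t|,|n+1-t|)\bigr)},
\]
where $Z=O(\log(n+1))$ is the normalizing constant. Vectors in $\C^n$ are extended by zero, so a draw outside $[n]$ needs no query. For $t_1,\dots,t_Q$ i.i.d.\ from $p$, define
\[
\|v\|_*^2=\frac1Q\sum_{i=1}^Q\frac{|v(t_i)|^2}{p(t_i)}.
\]

\begin{theorem}\label{thm:universal}
Let $\varepsilon,\gamma\in(0,1/2]$ and $Q\ge Ck\varepsilon^{-2}\log^7(n/\varepsilon\gamma)$. With probability at least $1-\gamma$,
\[
(1-\varepsilon)\|x\|\le\|x\|_*\le(1+\varepsilon)\|x\|\qquad\text{for all $x\in\C^n$ of order at most $k$.}
\]
\end{theorem}
\begin{proof}
Let $H_j=\{1,\dots,N_j\}$ for $j\ge0$ and $H_j=\{n+1-N_j,\dots,n\}$ for $j<0$. The set $H_j$ contains the integers of $I_j$, and $p\ge1/(2ZN_j)$ on it. The functions
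\[
\phi_\xi(t)=(N_j\,p(t))^{-1/2}\,\ee(t\xi/N_j)\,\mathbf 1_{H_j}(t),\qquad\xi\in\Z_{N_j},
\]
are thus orthonormal in $L^2(p)$ and bounded by $\sqrt{2Z}$. Let $\eta=(\varepsilon/n)^C$, and let $s$ be given by Theorem~\ref{thm:sparse}. We apply Theorem~\ref{thm:rip} to each of these $J$ systems, with parameters $\varepsilon/2$ and $\gamma/J$, and work on the event that all its conclusions hold.

By Theorem~\ref{thm:sparse}, we can write $w_jx=u_j+r_j$ with both terms supported on $H_j$. Here $u_j$ has at most $s$ frequencies, $\|u_j\|\le\|w_jx\|$ and $\|r_j\|\le\eta\|x\|$. Theorem~\ref{thm:rip}, applied to $u_j/\sqrt p$, gives $\bigl|\|u_j\|_*-\|u_j\|\bigr|\le\frac\varepsilon2\|u_j\|$. Also, $\|r_j\|_*\le\sqrt{2ZN_j}\,\|r_j\|$ for every sample. Hence
\[
\bigl|\|w_jx\|_*-\|w_jx\|\bigr|\le\tfrac\varepsilon2\|w_jx\|+\bigl(1+\sqrt{2ZN_0}\bigr)\eta\|x\|.
\]
By (W1), $\|x\|_*^2=\sum_j\|w_jx\|_*^2$, and likewise for $\|\cdot\|$. Minkowski's inequality now gives
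\[
\bigl|\|x\|_*-\|x\|\bigr|\le\tfrac\varepsilon2\|x\|+\sqrt J\bigl(1+\sqrt{2ZN_0}\bigr)\eta\|x\|\le\varepsilon\|x\|.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:proper}
Fix $y\in\C^n$ and $x$ of order at most $k$, and let $Q\ge Ck\log^7(2n)$. With probability at least $0.9$, a minimizer $\hat x$ of $\|\hat x-y\|_*$ over the sequences of order at most $k$ exists, and every minimizer satisfies $\|\hat x-x\|\le20\|y-x\|$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:universal} with order $2k$, $\varepsilon=1/2$ and $\gamma=1/20$. The sequences of order at most $k$ form a closed set, since the vector in \eqref{eq:rec} can be normalized. On this set $\|\cdot\|_*\ge\|\cdot\|/2$, so a minimizer exists. The difference $\hat x-x$ has order at most $2k$, as one sees by convolving the two recurrences. Therefore
\[
\|\hat x-x\|\le2\|\hat x-x\|_*\le4\|y-x\|_*.
\]
Since $\E\|y-x\|_*^2=\|y-x\|^2$, we have $\|y-x\|_*\le5\|y-x\|$ with probability at least $24/25$.
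\end{proof}

\section{Fourier Interpolation without a Frequency Gap}\label{sec:continuous}

We now turn to continuous time. Let $\mathcal X(k,B)$ be the set of functions $x:\mathbb R\to\C$ such that
\[
\prod_{i=1}^k\Bigl(\frac{d}{d\tau}-\lambda_i\Bigr)x=0\qquad\text{for some }\lambda_1,\dots,\lambda_k\in\C\text{ with }|\lambda_i|\le B.
\]
Every sum of $k$ sinusoids with frequencies in $[-F,F]$ belongs to $\mathcal X(k,2\pi F)$. For any step $\Delta$, the shift by $\Delta$ acts on the solution space of this equation with eigenvalues $e^{\lambda_i\Delta}$. By the Cayley--Hamilton theorem, equally spaced samples of $x$ form a sequence of order at most $k$. For functions, $\|\cdot\|$ denotes the norm of $L^2[0,1]$.

To discretize, we need a Markov inequality whose constant is polynomial in $k$ and $B$. Inequalities of this type, and the technique of passing to a weighted half-line, are known; see \citet{be} and \citet{erdelyi}. We prove a crude version that is enough here.

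\begin{lemma}\label{lem:markov}
Let $M=100(k+B)^3$. Every $x\in\mathcal X(k,B)$ satisfies $|x(\tau)|\le M\|x\|$ and $|x'(\tau)|\le M\|x\|$ for all $\tau\in[0,1]$.
\end{lemma}
\begin{proof}
Let $\Delta=1/(2(k+B))$ and $z_i=e^{\lambda_i\Delta}$, so that $|z_i|\le\sqrt e$ and $k\Delta\le1/2$. For an integer $\nu\ge0$, Newton's interpolation formula expresses the remainder of $z^\nu$ modulo $\prod_i(z-z_i)$ as $\sum_{r<k}d_r\prod_{i\le r}(z-z_i)$. The divided differences satisfy $|d_r|\le\binom\nu r(\sqrt e)^{\nu-r}$. The absolute values of the coefficients of the remainder thus sum to at most
\[
\sum_r\binom\nu r(\sqrt e)^{\nu-r}(1+\sqrt e)^r\le(1+2\sqrt e)^\nu\le4.3^\nu.
\]
The same coefficients express $x(\tau+\nu\Delta)$ in terms of $x(\tau+r\Delta)$, $0\le r<k$. By the Cauchy--Schwarz inequality,
\[
\int_{\nu\Delta}^{(\nu+1)\Delta}|x|^2\le4.3^{2\nu}\int_0^{1/2}|x|^2.
\]
Let $\alpha=2/\Delta$ and $f(\tau)=e^{-\alpha\tau}x(\tau)$, and write $\|\cdot\|_+$ for the norm of $L^2(0,\infty)$. Since $4.3^2e^{-4}<1/2$, summing over $\nu$ gives $\|f\|_+^2\le2\int_0^{1/2}|x|^2$.

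Multiplying the solution space by $e^{-\alpha\tau}$ gives a $k$-dimensional subspace of $L^2(0,\infty)$. Differentiation acts on it as an operator $D$ with eigenvalues $\lambda_i-\alpha$, of modulus at most $\Gamma=5(k+B)$. Every $\phi$ in this subspace satisfies
\begin{equation}\label{eq:dissip}
|\phi(0)|^2=-2\operatorname{Re}\langle D\phi,\phi\rangle.
\end{equation}
Choose an orthonormal basis in which $D$ is upper triangular. By \eqref{eq:dissip}, the matrix $-(D+D^*)$ is positive semidefinite. Its diagonal entries are at most $2\Gamma$, so all its entries have modulus at most $2\Gamma$. The same bound then holds for the entries of $D$, and $\|D\|\le2k\Gamma$.

We apply \eqref{eq:dissip} to $\phi=(D+\alpha)f=e^{-\alpha\tau}x'$ and obtain
\[
|x'(0)|\le\sqrt{4k\Gamma}\cdot3k\Gamma\,\|f\|_+\le95(k+B)^3\Bigl(\int_0^{1/2}|x|^2\Bigr)^{1/2}.
\]
The class $\mathcal X(k,B)$ is invariant under translation and reflection, so $|x'|\le95(k+B)^3\|x\|$ on all of $[0,1]$. The bound on $|x|$ follows because $\min_{[0,1]}|x|\le\|x\|$.
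\end{proof}

We can now answer the question of the introduction.

\begin{theorem}\label{thm:continuous}
Let $\varepsilon,\delta,\gamma\in(0,1/2]$. There is an algorithm that is given $k,B,\varepsilon,\delta,\gamma$, makes
\[
O\Bigl(k\,\varepsilon^{-4}\log^7\frac{k+B}{\varepsilon\delta\gamma}\Bigr)
\]
nonadaptive queries in $[0,1]$, and runs in time $\Ot(k/\varepsilon^4)$. For every $y=x+g$ with $x\in\mathcal X(k,B)$ and $g$ square integrable, its output $\hat x$ satisfies, with probability at least $1-\gamma$,
\[
\|\hat x-x\|\le(1+\varepsilon)\|g\|+\delta\|x\|.
\]
The function $\hat x$ can be evaluated at any point within the same time bound.
\end{theorem}
\begin{proof}
Let $M$ be as in Lemma~\ref{lem:markov}, $\beta=(\delta/M)^2$ and $n=\lceil(M/\varepsilon\delta\gamma)^C\rceil$. Divide $[0,1]$ into $n$ equal cells. Let $\tau_t$ be uniform in the $t$-th cell, independently for $t\in[n]$. These points are generated only when needed. We call $t$ \emph{inner} if $\min(t,n+1-t)\ge\beta n$. Define $\tilde y(t)=y(\tau_t)$ for inner $t$, and $\tilde y(t)=0$ otherwise. We run the algorithm of Theorem~\ref{thm:discrete}(b) on $\tilde y$. The output $\hat x$ is the step function whose value on the $t$-th cell is the $t$-th entry of the result.

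The sampled energy of $g$ need not concentrate, so we first discard its largest values. Let $H=\varepsilon^2n\|g\|^2/(3\log(1/\gamma))$, and call an inner index $t$ a \emph{spike} if $|g(\tau_t)|^2>H$. We have $\sum_t\E|g(\tau_t)|^2=n\|g\|^2$. Hence the expected number of spikes is at most $3\varepsilon^{-2}\log(1/\gamma)$. By Chernoff's bound for independent variables in $[0,H]$, with probability at least $1-\gamma$,
\begin{equation}\label{eq:energy}
\sum_t|g(\tau_t)|^2\,\mathbf 1\{|g(\tau_t)|^2\le H\}\le(1+\varepsilon)\,n\|g\|^2.
\end{equation}
Both statements are trivial if $\|g\|=0$. Let $y^\circ$ agree with $\tilde y$, except that $y^\circ(t)=x(\tau_t)$ at spikes.

A query made for window $j$ reads any given index with probability at most $1/N_j$, independently of the points $\tau_t$. It can read an inner index $t$ only if $t\in I_j$, and in that case $\beta n\le4h_j<N_j$. If $Q$ is the total number of queries, the probability of reading a spike is therefore at most
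\[
\frac{3Q\log(1/\gamma)}{\varepsilon^2\beta n}.
\]
This is at most $\gamma$ for $C$ large enough, because $Q=O(k\varepsilon^{-4}\log^7n)$. When no spike is read, the runs on $\tilde y$ and on $y^\circ$ have the same output.

The sequence $\tilde x(t)=x(t/n)$ has order at most $k$. By Lemma~\ref{lem:markov}, $x$ varies by at most $M\|x\|/n\le\delta\|x\|$ on each cell. In particular, $n^{-1/2}\|\tilde x\|\le2\|x\|$. Fewer than $2\beta n$ indices are not inner, and $|\tilde x|\le M\|x\|$ there. Under \eqref{eq:energy}, we thus have
\[
n^{-1/2}\|y^\circ-\tilde x\|\le\sqrt{1+\varepsilon}\,\|g\|+(1+\sqrt2)\,\delta\|x\|.
\]
The vector $y^\circ$ is independent of the random choices of Algorithm~\ref{alg:main}, so Theorem~\ref{thm:discrete}(b) applies to it. Altogether, with probability at least $1-3\gamma$,
\[
\|\hat x-x\|\le n^{-1/2}\bigl((1+\varepsilon)\|y^\circ-\tilde x\|+\delta\|\tilde x\|\bigr)+\delta\|x\|\le(1+2\varepsilon)\|g\|+7\delta\|x\|.
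\]
Dividing $\varepsilon$, $\delta$ and $\gamma$ by constants completes the proof.
\end{proof}

\begin{example}[Limits of the guarantee]
The number of queries cannot be $o(k)$. Let $g=0$ and $x(\tau)=\sum_{i<k}a_i\ee(i\tau)$, where the $a_i$ are independent standard complex Gaussians. After at most $k/2$ queries, adaptive or not, the conditional law of $(a_i)$ is a standard Gaussian on an affine subspace of dimension at least $k/2$. Any output then has $\|\hat x-x\|^2\ge k/4$, while $\|x\|^2\le2k$, except with probability $e^{-\Omega(k)}$. This contradicts \eqref{eq:goal} for $\delta\le1/4$.

The constant in \eqref{eq:goal} cannot be smaller than $1-\delta$. If $y=0$, the decomposition $x=g=0$ forces $\hat x=0$. The same data also arise from $g=-x$ for any signal $x$, and the error is then $\|g\|$.
\end{example}

The output of Theorem~\ref{thm:continuous} is not a sum of sinusoids. It can be converted into one without further queries.

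\begin{corollary}
If $x$ is a sum of $k$ sinusoids with frequencies in $[-F,F]$, then $\Ot(k)$ queries and time $\Ot(k^{4\omega})$ suffice to find, with probability at least $1-\gamma$, a sum of $\Ot(k^4)$ sinusoids that satisfies \eqref{eq:goal} with an absolute constant $C$.
\end{corollary}
\begin{proof}
The main theorem of \citet{sswz} states that, given evaluations of $x+g'$ for an arbitrary $g'$, one can find such a sum with error $O(\|g'\|+\delta\|x\|)$, with probability $1-\gamma$, using $\Ot(k^4)$ evaluations and time $\Ot(k^{4\omega})$. We apply it to the function $\hat x$ of Theorem~\ref{thm:continuous}, so that $g'=\hat x-x$, and divide $\delta$ and $\gamma$ by constants. Each evaluation takes time $\Ot(k)$ and makes no query to $y$.
\end{proof}

Finally, Corollary~\ref{cor:proper} also carries over to continuous time.

\begin{corollary}
There is a random weighted least squares seminorm $\|\cdot\|_\diamond$, supported on $O(k\log^7(2k+B))$ points of $[0,1]$, with the following property. For every $y=x+g$ with $x\in\mathcal X(k,B)$, with probability at least $0.9$, every $\hat x\in\mathcal X(k,B)$ with $\|\hat x-y\|_\diamond\le\|x-y\|_\diamond$ satisfies $\|\hat x-x\|\le20\|g\|$.
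\end{corollary}
\begin{proof}
Let $M=100(2k+B)^3$ and $n=\lceil CM^2\rceil$. Draw $t_1,\dots,t_Q$ as in Theorem~\ref{thm:universal}, for order $2k$, $\varepsilon=1/4$ and $\gamma=1/20$. For each $t_i\in[n]$, draw $\tau_i$ uniformly from the $t_i$-th cell, and set
\[
\|f\|_\diamond^2=\frac1Q\sum_{i:\,t_i\in[n]}\frac{|f(\tau_i)|^2}{n\,p(t_i)}.
\]
Let $f\in\mathcal X(2k,B)$ and $\tilde f(t)=f(t/n)$. We have $np\ge1/(2Z)$ on $[n]$, so Lemma~\ref{lem:markov} gives
\[
\bigl|\|f\|_\diamond-n^{-1/2}\|\tilde f\|_*\bigr|\le\sqrt{2Z}\,\frac Mn\|f\|,\qquad
\bigl|\|f\|-n^{-1/2}\|\tilde f\|\bigr|\le\frac Mn\|f\|.
\]
On the event of Theorem~\ref{thm:universal}, it follows that $\|f\|_\diamond\ge\|f\|/2$ for all such $f$. Taking $f=\hat x-x$ gives $\|\hat x-x\|\le4\|g\|_\diamond$. Since $\E\|g\|_\diamond^2=\|g\|^2$, Markov's inequality completes the proof.
\end{proof}

\section{Conclusion}

We determined, up to logarithmic factors, the number of queries and the time needed to learn a signal that obeys an unknown linear recurrence or differential equation of order $k$. Both are linear in $k$, for arbitrary noise and without separation of the characteristic roots. In particular, $\Ot(k)$ queries suffice for Fourier interpolation without a frequency gap. The reason is that a level set of a Christoffel function contains nearly all of the local spectrum of such a signal, which makes the whole class sparse in one fixed frame.

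We did not optimize the logarithmic factors, or the power of $\varepsilon$ in Theorems~\ref{thm:discrete}(b) and~\ref{thm:continuous}, and our time bounds assume exact arithmetic. The fast learner is improper, and we have no efficient implementation of the proper one. Whether a signal of order at most $k$ with the same accuracy can be found in polynomial time is not settled here.

\end{document}
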